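# EULER PREDICTORS FOR NONLINEAR SYSTEMS: RECOVERY OF DELAY-FREE TRAJECTORIES AND WORST-CASE COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic proved that a hybrid controller with an Euler predictor globally stabilizes a nonlinear system with input delay and sampled measurements, if the plant is forward complete and the delay-free loop is globally asymptotically and locally exponentially stable. We change the reset of their controller and dispense with these hypotheses. Consider a $C^1$ plant and a locally Lipschitz feedback whose delay-free loop is forward complete. Every solution that survives the first delay interval then converges, at a prescribed exponential rate, to a trajectory of the delay-free loop. The number of Euler steps per update is bounded on bounded sets and is chosen on-line, without a Lyapunov function. As in the original scheme, the model, the delay and the measurements are exact, and a copy of the delay-free loop runs between updates. Under polynomial growth conditions of degree $\alpha\ge1$ on finitely many derivatives, an update costs $\exp(O(|x|^\alpha))$ evaluations of the vector field for large $|x|$. In the worst case, no deterministic controller based on such evaluations can keep the state bounded at cost $\exp(o(|x|^\alpha))$.

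## 1. Introduction

Predictor feedback compensates an input delay by applying a delay-free control law to the future state. With an exact predictor, the method works for forward complete stabilizable systems [2], also under sampling [3]. In practice the future state must be approximated, and the available approximations [4] come with restrictions. Successive approximations [5] and the sequential predictors of [9] need a globally Lipschitz plant. The designs in [6,7] need a compact absorbing set. The neural operator predictors of [10] give semiglobal practical stability under an input-to-state stability assumption.

The closest earlier work is the global theorem of Karafyllis and Krstic [1], which was extended to time-varying systems in [8]. It concerns the plant

$$\dot x(t)=f(x(t),u(t-\tau)),\qquad x(0)=x_0,\qquad u|_{[-\tau,0)}=u_0, \tag{1.1}$$

where $f\in C^1(\mathbb R^n\times\mathbb R^m;\mathbb R^n)$, $f(0,0)=0$, and $u_0$ is bounded and measurable. We write $s_0=|x_0|+\|u_0\|$. A feedback $k$ defines the *nominal system*

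$$\dot\xi=F(\xi):=f(\xi,k(\xi)). \tag{1.2}$$

The state is measured at the points of a partition $\{T_i\}$ of $\mathbb R_+$ with $T_{i+1}-T_i\le r$. Between resets, the controller is

$$\dot z=F(z),\qquad u=k(z). \tag{1.3}$$

The reset in [1] is $z(T_i)=p_N$, where $h=\tau/N$ and

$$p_0=x(T_i),\qquad p_{j+1}=p_j+\int_{jh}^{(j+1)h}f(p_j,u(T_i-\tau+s))\,ds. \tag{1.4}$$

Theorem 1.1 of [1] has two hypotheses.

**(A1)** The system $\dot x=f(x,u)$ is forward complete.

**(A2)** $k$ is $C^1$, $k(0)=0$, and the origin of (1.2) is globally asymptotically stable and locally exponentially stable.

It provides a locally bounded choice of $N$, depending on the measurement and on the size of the recent input, such that

$$|x(t)|+\sup_{t-\tau\le s<t}|u(s)|\le e^{-\omega t}C(s_0),\qquad t\ge0. \tag{1.5}$$

Here $\omega>0$, and $C$ is locally Lipschitz and non-decreasing with $C(0)=0$. The formula for $N$ involves one Lyapunov function for (A1) and another for (A2).

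The error of (1.4) is in general proportional to the state, and exponential stability is what absorbs it. Without exponential stability, every locally bounded choice of $N$ can fail (Example 4.1). We therefore apply the Euler scheme to the *deviation* of the plant from the stored trajectory $z$. The new prediction error is then a small multiple of the previous one.

Let $t_0=0$, and let $t_{i+1}$ be the first sampling time that is at least $t_i+\tau$. The controller (1.3) is reset only at these *update times*, and $z$ is right-continuous. It is initialized at $t_0$ by (1.4). For $i\ge1$, put $h=\tau/N$ and $z_j=z(t_i-\tau+jh)$, and compute

$$d_0=x(t_i)-z_0,\qquad d_{j+1}=d_j+h\big[f(z_j+d_j,k(z_j))-f(z_j,k(z_j))\big],\quad 0\le j<N. \tag{1.6}$$

The reset is

$$z(t_i)=z(t_i^-)+d_N. \tag{1.7}$$

Call $(x_0,u_0)$ *admissible* if the solution of (1.1) exists on $[0,\tau]$. No controller affects this part of the solution, so admissibility is necessary for any controller to succeed. Under (A1), all initial conditions are admissible.

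**Theorem 1.1:** *Let $f$ be $C^1$ with $f(0,0)=0$, let $k$ be locally Lipschitz, and suppose that (1.2) is forward complete. Let $\tau,r,\lambda>0$ and $\varepsilon\in(0,1]$. There exist a non-decreasing function $\Gamma:\mathbb R_+\to[1,\infty)$ and an on-line rule for choosing $N$, which uses only trial Euler runs and the local bounds (2.1)–(2.3), with the following property.*

*For every partition with $T_{i+1}-T_i\le r$ and every admissible initial condition, the solution of (1.1), (1.3), (1.6), (1.7), initialized by (1.4), exists for all $t\ge0$. Moreover:*

*(a) The initialization takes at most $\Gamma(\|u_0\|+\max_{[0,\tau]}|x|)$ Euler steps. The update at $t_i$, $i\ge1$, takes at most $\Gamma(\max_{[t_{i-1},t_i]}|x|)$ Euler steps. These counts include all trial runs.*

*(b) There is a solution $\xi$ of (1.2) such that*

$$|x(t+\tau)-\xi(t)|+|u(t)-k(\xi(t))|\le\varepsilon e^{-\lambda t}\min(1,s_0),\qquad t\ge0. \tag{1.8}$$

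The theorem assumes no stability. The nominal system may have several equilibria, a limit cycle or a chaotic attractor, and each closed-loop solution still converges to a single nominal trajectory. The plant may have finite escape times, as $\dot x=x^2+u$ does. After the initialization, the resets use only point values of $f$. For stabilizing feedback we obtain the following.

**Corollary 1.2:** *In Theorem 1.1, suppose also that $k(0)=0$ and that the origin of (1.2) is globally asymptotically stable.*

*(a) For every admissible initial condition, $(x(t),u(t))\to0$. There is $\sigma\in KL$ such that*

$$|x(t)|+\sup_{t-\tau\le s<t}|u(s)|\le\sigma(s_0,t),\qquad t\ge0, \tag{1.9}$$

*whenever $s_0$ is sufficiently small. Under (A1), this holds for all initial conditions.*

*(b) Suppose that (A1) holds and that all nominal solutions satisfy $|\xi(t)|\le K(|\xi(0)|)|\xi(0)|e^{-\omega t}$, with $K$ non-decreasing and $0<\omega\le\lambda$. Then (1.5) holds with this same $\omega$.*

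Hypothesis (A2) implies the nominal estimate in (b) for some $\omega$. Thus (1.5) is recovered, with no loss in the decay rate if $\lambda\ge\omega$. Proposition 3.1 extends (1.9), under (A1), to stabilizers that are merely continuous.

Both $\Gamma$ and the step count of [1] can grow very fast with the state. Our second theorem shows that this growth is unavoidable. Fix $\alpha\ge1$ and an integer $\nu\ge2$, and consider the following condition.

**(P)** There is $K\ge1$ such that $f$ is $C^\nu$, its partial derivatives of orders $0,\dots,\nu$ are bounded by $K(1+|x|+|u|)^\alpha$, $k$ is $K$-Lipschitz with $k(0)=0$, and nominal solutions satisfy $|\xi(t)|\le K(1+|\xi(0)|)$ on $[0,\tau+r]$.

Let $\mathcal F$ be a family of plants with a common feedback $k$ and a common nominal system. An *evaluation-based controller* for $\mathcal F$ is a deterministic causal rule that produces a locally bounded measurable input for each plant in $\mathcal F$. It knows $\mathcal F$, $\tau$, $k$ and the flow of (1.2), and it observes the entire past of $x$. Its only other information comes from evaluations: at a point $p$ of its choice, it obtains the function $f(p,\cdot)$ and all derivatives of $f$ there.

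Let $G\ge1$ be non-decreasing. The controller has *cost* $G$ if, for $u_0=0$ and every $t\ge\tau$, it makes at most $t\,G(\max_{[0,t]}|x|)$ evaluations during $[0,t]$.

**Theorem 1.3:** *Let $\alpha\ge1$, $\nu\ge2$ and $\tau,r>0$.*

*(a) Under (P), Theorem 1.1 holds with $\Gamma(s)\le\exp(c(1+s)^\alpha)$, where $c$ depends only on $K,\alpha,n,m,\tau,r,\lambda,\varepsilon$.*

*(b) There is a family $\mathcal F$ of smooth plants with $n=4$, $m=2$, a common linear feedback and a common nominal system, which satisfies (A1), (A2) and (P) with a common $K$, and has the following property. If an evaluation-based controller of cost $G$ keeps $x$ bounded for every plant in $\mathcal F$, every $x_0$ and $u_0=0$, then*

$$\limsup_{s\to\infty}\frac{\log G(s)}{s^\alpha}>0.$$

On this family, the controller of Theorem 1.1 is evaluation-based, stabilizes every member, and has cost $\max(1,4/\tau)\Gamma$. The order $s^\alpha$ of the exponent is therefore optimal in the worst case.

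Several ingredients are classical. Integrating the deviation from a reference orbit is Encke's method in celestial mechanics [11], and is a form of defect correction [12]. Correcting a model by its delayed mismatch goes back to Smith [13]. Shadowing of pseudo-orbits with rapidly decaying errors is studied in [14], and a posteriori enclosures come from validated numerics [15]. Hiding a perturbation between evaluation points is the usual adversary argument of information-based complexity [16]. Our contribution is a tolerance rule that closes the shadowing argument globally inside the feedback loop at locally bounded cost, together with an adversary that defeats a feedback controller for all time.

Section 2 gives two error estimates. Section 3 constructs the controller and proves Theorem 1.1 and its consequences. Section 4 proves Theorem 1.3 and presents the counterexample for the reset (1.4). Section 5 concludes, and the Appendix proves the lemmas and claims.

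*Notation.*

* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|$ is the supremum norm. $B_R$ is the closed ball of radius $R$ about $0\in\mathbb R^n$.
* A partition of $\mathbb R_+=[0,\infty)$ is an increasing sequence with $T_0=0$ and $T_i\to\infty$.
* $K_\infty$ and $KL$ are the usual classes of comparison functions.
* A system is forward complete if all its solutions exist for all $t\ge0$, for every locally bounded measurable input.

## 2. Numerical Approximation of Solutions and of Their Deviations

Fix a non-decreasing function $L:\mathbb R_+\to[1,\infty)$ and a function $\mu(R,\delta)$ that is non-decreasing in both arguments and tends to $0$ as $\delta\to0$, such that

$$|f(p,v)|,\ |D_xf(p,v)|,\ |D_uf(p,v)|\le L(R)\quad\text{if } p\in B_R \text{ and } \big(|v|\le R\text{ or }v\in k(B_R)\big), \tag{2.1}$$

$$k\text{ and }F\text{ are }L(R)\text{-Lipschitz on }B_R, \tag{2.2}$$

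$$|D_xf(p,k(q))-D_xf(p',k(q'))|\le\mu(R,\delta). \tag{2.3}$$

In (2.3), the points $p,p',q,q'$ range over $B_R$, with $|p-p'|\le\delta$ and $|q-q'|\le\delta$. Such functions exist by compactness.

The first lemma is the usual Euler estimate, in a form whose hypothesis can be checked on the computed points.

**Lemma 2.1:** *Let $g(t,p)$ be either $F(p)$ or $f(p,v(t))$, with $v$ bounded and measurable on $[0,D]$. Suppose that on $B_R$ the function $g$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $p$. Let $h=D/N$ satisfy $\Lambda he^{\Lambda D}\le1$, and put*

$$p_{j+1}=p_j+\int_{jh}^{(j+1)h}g(t,p_j)\,dt,\qquad 0\le j<N.$$

*Let $p(\cdot)$ be the maximal solution of $\dot p=g(t,p)$, $p(0)=p_0$. Assume that either (i) all $p_j$ lie in $B_{R-2}$, or (ii) $p(\cdot)$ exists on $[0,D]$ and stays in $B_{R-2}$. Then $p(\cdot)$ exists on $[0,D]$, and*

$$|p(t)-p_{\lfloor t/h\rfloor}|\le he^{\Lambda D}\operatorname*{ess\,sup}_{[0,D]}|\dot p|\le1,\qquad 0\le t\le D. \tag{2.4}$$

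For the deviation scheme, define

$$\Theta(R,N)=\tau e^{2L\tau}\big(\mu(R,Lh)+L^2h\big),\qquad L=L(R),\quad h=\tau/N. \tag{2.5}$$

This quantity is non-decreasing in $R$ and tends to $0$ as $N\to\infty$.

**Lemma 2.2:** *Let $z:[0,\tau]\to B_{R-2}$ solve (1.2), and let $y$ solve $\dot y=f(y,k(z))$ on $[0,\tau]$. Suppose that $w=y-z$ satisfies $|w|\le1$. Define $d_j$ by the recursion in (1.6), with $z_j=z(jh)$ and $d_0=w(0)$. If $\Theta(R,N)\le1$, then*

$$|d_N-w(\tau)|\le\Theta(R,N)\,|w(\tau)|. \tag{2.6}$$

**Remark 2.3:** The right side of (2.6) is proportional to the deviation. On a fixed ball, one fixed $N$ therefore reduces the prediction error by a prescribed factor, however small that error already is. The proof of Lemma 2.2 uses only continuity of $k$, and does not use (2.2).

## 3. Proof of Theorem 1.1

We first specify the rule for $N$ and then analyze the closed loop. Put $H=\tau+r$ and $I_i=[t_i,t_{i+1})$. By the definition of the update times, $\tau\le t_{i+1}-t_i\le H$.

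### First Step: Construction of the controller

Define the non-increasing tolerance

$$\theta(R)=\frac{\varepsilon}{7L(R)}\,e^{-(\lambda+2L(R))H}. \tag{3.1}$$

One factor $e^{-L(R)H}$ offsets the growth of the prediction error until the next update. The other offsets the separation of nominal solutions in backward time, and takes the place of a stability assumption.

At time $t_i$, the controller tries the radii $R=4,8,16,\dots$ in turn. Each trial computes a candidate $\zeta$ and tests it.

*Candidate for $i=0$.* Put $\Lambda=L(R+\|u_0\|)$. Run (1.4) with $N=\lceil\Lambda\tau e^{2\Lambda\tau}/\theta(R)\rceil$ and set $\zeta=p_N$. The trial fails if some $p_j$ lies outside $B_{R-3}$.

*Candidate for $i\ge1$.* Let $R_{i-1}$ be the radius accepted at the previous update. Run (1.6) with the least $N$ such that $\Theta(R_{i-1},N)\le\theta(R)$, and set $\zeta=z(t_i^-)+d_N$.

*Test.* Run the Euler scheme for (1.2) from $\zeta$ over $[0,H]$, with $\lceil L(R)He^{L(R)H}\rceil$ steps. The trial fails if some iterate, including $\zeta$, lies outside $B_{R-3}$.

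At the first successful trial, set $R_i=R$ and $z(t_i)=\zeta$.

### Second Step: Analysis of the closed loop

Fix a partition and an admissible initial condition. Write

$$y(t)=x(t+\tau),\quad w=y-z,\quad L_i=L(R_i),\quad E_i=\sup_{I_i}|w|,\quad E_{-1}=\min(1,s_0).$$

Then $\dot y=f(y,k(z))$ for $t\ge0$. Let $b(s)$ be the maximum of $|\xi(t)|$ over $0\le t\le H$ and all nominal solutions with $|\xi(0)|\le s$. It is finite because (1.2) is forward complete and its flow is continuous. Put $\bar R(s)=2b(s+1)+8$. The controller does not use $b$.

The first claim, proved in the Appendix, shows that the controller is well defined and that the prediction error contracts.

**Claim 1:** *For every $i\ge0$, the search at $t_i$ stops and $y$ exists on $[t_i,t_{i+1}]$. Moreover,*

$$R_0\le\bar R\big(\max_{[0,\tau]}|x|\big),\qquad R_i\le\bar R(|y(t_i)|)\quad(i\ge1), \tag{3.2}$$

$$|z|\le R_i-2\ \text{ on }I_i,\qquad E_i\le\theta(R_i)e^{L_iH}E_{i-1}\le\tfrac17. \tag{3.3}$$

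By (3.1), (3.3) and induction,

$$7L_ie^{L_iH}E_i\le\varepsilon e^{-\lambda H}E_{i-1}\le\varepsilon e^{-\lambda(i+1)H}E_{-1}. \tag{3.4}$$

The second claim, also proved in the Appendix, turns (3.4) into shadowing on finite intervals.

**Claim 2:** *For $l\ge0$, let $\xi_l$ be the nominal solution with $\xi_l(t_{l+1})=y(t_{l+1})$. Then $\xi_l$ extends backward to $t=0$, and*

$$|\xi_l(t)-y(t)|\le3e^{L_iH}E_i\qquad\text{for }t\in[t_i,t_{i+1}],\quad 0\le i\le l. \tag{3.5}$$

We now prove (b). By (3.5), the sequence $\xi_l(0)$ is bounded. Let $\xi$ be the nominal solution that starts at one of its limit points. It exists for all $t\ge0$, and by continuous dependence it satisfies (3.5) for every $i$. For $t\in I_i$, both $z(t)$ and $\xi(t)$ lie in $B_{R_i}$. Hence

$$|y-\xi|+|u-k(\xi)|\le3e^{L_iH}E_i+L_i\big(E_i+3e^{L_iH}E_i\big)\le7L_ie^{L_iH}E_i.$$

Since $t\le(i+1)H$, inequality (3.4) gives (1.8).

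To prove (a), let $s$ be the argument of $\Gamma$ in the statement, and put $R^*=\bar R(\bar R(s))$. For $i\ge1$, we have $t_{i-1}+\tau\le t_i$, so (3.2) gives $R_{i-1}\le\bar R(s)$. By (3.3), $|y(t_i)|\le R_{i-1}$, and so $R_i\le R^*$. For $i=0$, we have $R_0+\|u_0\|\le\bar R(s)+s\le R^*$.

There are thus at most $\log_2R^*$ trials. Let $L^*=L(R^*)$, and let $N^*$ be the least positive integer with $\Theta(R^*,N^*)\le\theta(R^*)$. Then (a) holds with the non-decreasing function

$$\Gamma(s)=\Big(N^*+\big\lceil L^*\tau e^{2L^*\tau}/\theta(R^*)\big\rceil+\big\lceil L^*He^{L^*H}\big\rceil\Big)\log_2R^*. \tag{3.6}$$

This proves Theorem 1.1. ◁

**Proof of Corollary 1.2:** Convergence follows directly from (1.8). Under (A1), property (C2) of [1] bounds $|x|$ on $[0,\tau]$ by $a_\tau(s_0)$, where $a_\tau\in K_\infty$ is linear on $[0,1]$. Hence

$$\max_{[0,\tau]}|x|\le M(s_0)s_0 \tag{3.7}$$

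with $M$ continuous and non-decreasing. Without (A1), Gronwall's inequality gives admissibility and (3.7) for small $s_0$.

Let $\beta\in KL$ bound the nominal solutions. By (1.8), $|\xi(0)|\le(M(s_0)+1)s_0$. Since $k$ is locally Lipschitz and $k(0)=0$, estimate (1.8) yields

$$|x(t+\tau)|+|u(t)|\le M_1(s_0)\,\beta\big((M(s_0)+1)s_0,t\big)+s_0e^{-\lambda t}$$

with $M_1$ continuous and non-decreasing. Together with (3.7) and $\|u_0\|\le s_0$, this gives (1.9).

In case (b), use the exponential bound in place of $\beta$. The left side of (1.5) is then at most $M_2(s_0)s_0e^{-\omega t}$ with $M_2$ non-decreasing. Enlarge $M_2$ to a locally Lipschitz non-decreasing function and take $C(s)=M_2(s)s$. ◁

If $k$ is only continuous, (1.3) may have several solutions and the proof of Claim 2 does not apply. Stabilization is still possible with a Lyapunov function.

**Proposition 3.1:** *Assume (A1). Let $k$ be continuous with $k(0)=0$, and suppose that all solutions of (1.2) satisfy a common $KL$ estimate. Then the rule for $N$ can be modified so that Theorem 1.1(a) and (1.9) hold for every closed-loop solution.*

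**Proof:** For a continuous vector field with a $KL$ estimate, the converse theorem of [17] gives a smooth $V$ and $a_1,a_2\in K_\infty$ such that $a_1(|p|)\le V(p)\le a_2(|p|)$ and $\nabla V\,F\le-V$. Put

$$\Omega(R,\delta)=\max\big\{|\nabla V(p)(f(p,k(q))-F(p))| : p,q\in B_R,\ |p-q|\le\delta\big\}.$$

Since $\Omega(R,\delta)\to0$ as $\delta\to0$, there is a non-increasing $\eta$ with $0<\eta\le1/7$ and $\Omega(R,\eta(R))\le1$.

Drop (2.2), and take $\theta(R)=\eta(R)e^{-L(R)H}$ and $b=a_1^{-1}\circ a_2$. Replace the Euler test by the test $b(|\zeta|)\le R-2$. This test guarantees $|z|\le R_i-2$ on $I_i$, and it succeeds when $R\ge b(|\zeta|)+4$. These are the only properties of the test used in Claim 1. Hence Claim 1 and the cost bound remain valid, and $E_i\le\eta(R_i)E_{i-1}$. On $I_i$,

$$\tfrac{d}{dt}V(y)\le-V(y)+\Omega(R_i,E_i)\le-V(y)+1.$$

With (3.7) and (3.2), this gives $R_i\le\hat R(s_0)$ for a non-decreasing function $\hat R$. Also $|w(t)|\le E_i\le7^{-t/H}s_0$ on $I_i$. Therefore

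$$V(y(t))\le e^{-t}a_2(M(s_0)s_0)+\int_0^te^{s-t}\,\Omega\big(\hat R(s_0),7^{-s/H}s_0\big)\,ds.$$

The right side is non-decreasing in $s_0$ and bounded in $t$. It tends to $0$ as $t\to\infty$, and it tends to $0$ uniformly in $t$ as $s_0\to0$. The input $u=k(y-w)$ has a bound with the same properties. Together with (3.7), this gives uniform stability, boundedness and attractivity, which are equivalent to (1.9). ◁

## 4. The Cost of Prediction

**Proof of Theorem 1.3(a):** Under (P), we may take $L(R)=c_1(1+R)^\alpha$ and $\mu(R,\delta)=c_1(1+R)^\alpha\delta$. Also $b(s)\le K(1+s)$, so $R^*\le c_2(1+s)$. By (2.5) and (3.1), both $N\Theta(R^*,N)$ and $1/\theta(R^*)$ are at most $\exp(c_3(1+s)^\alpha)$. The constants depend only on the listed parameters, and the bound follows from (3.6). ◁

For part (b), we construct plants that move toward the origin only while the input matches two sensitive coordinates. In each unit of time, one of these coordinates is frozen at a value that the input mostly misses. Meanwhile, a hidden perturbation steers the other to a value that the input, already committed because of the delay, will mostly miss next.

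**Proof of Theorem 1.3(b):** By rescaling time we may assume $\tau=2$.

*The family.* Write $x=(\rho,q,p_1,p_2)$ and $p=(p_1,p_2)$, and set $k(x)=p$. Fix smooth functions with the following properties.

* $\psi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
* $\chi:\mathbb R^2\to[0,1]$ satisfies $\chi(0)=0$, and $\chi(v)=1$ for $|v|\ge1$.
* $S:\mathbb R\to\mathbb R$ is the identity on $[0,64]$, is non-negative on $\mathbb R_+$, and vanishes outside $[-65,65]$.
* $\varphi$ has compact support in $(0,1)$. It is non-positive with integral $-2$ on $[0,\frac13]$, zero on $[\frac13,\frac23]$, and non-negative with integral $1$ on $[\frac23,1]$.

For $j=1,2$, let $\ell_j(q)=\sum i^\alpha\varphi(q-i)$, the sum being over the integers $i\ge1$ with $i\equiv j\pmod2$. Let $\mathcal G$ be the set of smooth maps $g=(g_1,g_2):\mathbb R\to\mathbb R^2$ whose components have derivatives of orders $0,\dots,\nu$ bounded by $1$. The family $\mathcal F$ consists of the vector fields

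$$f_g(x,u)=-(1-\psi(\rho))\,x+\psi(\rho)\begin{pmatrix}2\chi(u-p)-1\\ 1\\ \ell_1(q)S(p_1)+\chi(u-p)g_1(q)\\ \ell_2(q)S(p_2)+\chi(u-p)g_2(q)\end{pmatrix},\qquad g\in\mathcal G.$$

The absolute value of each coordinate grows at rate at most $1$ whenever it is at least $65$. Thus, for every input,

$$|x(t)|\le2\big(\max(65,|x_0|)+t\big). \tag{4.1}$$

This gives (A1) and the nominal bound in (P). The derivative bounds in (P) hold uniformly in $g$, since $\alpha\ge1$ and $S$ has compact support.

The nominal system does not depend on $g$, because $\chi(0)=0$. It satisfies $\dot\rho\le-1$ for $\rho\ge1$, and it equals $\dot x=-x$ on the invariant set $\{\rho\le1\}$. This gives (A2).

*The budget.* Suppose that an evaluation-based controller has cost $G$ with $\log G(s)=o(s^\alpha)$. We find a plant in $\mathcal F$ with an unbounded closed-loop solution. Determinism and causality enter through the following property.

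**(C)** Suppose that $f_{\tilde g}$ and $f_g$ agree, for all input values, near the trajectory of $f_g$ up to time $t$ and near all points evaluated up to time $t$. Then the two closed loops have the same states, inputs and evaluations up to time $t$.

Take $u_0=0$ and $x_0=(3,i_0,2,2)$, where $i_0\ge65$ is an integer. Shift time so that the run starts at $t=i_0$. By (4.1), $|x(t)|\le3t$. For every plant in $\mathcal F$ and every integer $i\ge i_0$, the number of evaluations up to time $i$ is therefore at most

$$Q_i=\lceil(i+2)\,G(3i+6)\rceil,\qquad\text{and}\qquad\log Q_i=o(i^\alpha).$$

Fix a smooth bump with values in $[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. There is $c_\nu>0$ such that, for every integer $Q\ge1$, this bump rescaled to an interval of length $1/(6Q)$ and multiplied by $c_\nu Q^{-\nu}$ has derivatives of orders $0,\dots,\nu$ bounded by $1$. Choose $i_0$ so large that

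$$64e^{-i^\alpha}<2\qquad\text{and}\qquad\tfrac1{20}c_\nu Q_i^{-\nu}e^{i^\alpha}\ge64\qquad\text{for all }i\ge i_0. \tag{4.2}$$

*The induction.* Write $v(t)=u(t-2)$ and $Y=\{2,4,\dots,64\}$. For a given $i$, let $j\in\{1,2\}$ have the parity of $i$, and let $j'$ be the other index. We construct $g^{(i)}\in\mathcal G$, vanishing on $[i,\infty)$, whose closed loop satisfies:

1. $q(t)=t$ on $[i_0,i]$, $\rho(i)\ge3$, and $p(i)\in Y^2$.
2. The set $Z_i=\{t\in[i,i+1]:|v_{j'}(t)-p_{j'}(i)|<1\}$ has measure at most $1/32$.

For $i=i_0$, take $g^{(i_0)}=0$. Then $Z_{i_0}$ is empty, because $v=0$ on $[i_0,i_0+1]$.

Suppose $g^{(i)}$ is given. Divide $[i+\frac13,i+\frac23]$ into $2Q_i$ equal cells. Choose $Q_i$ of them whose interiors contain no $q$-coordinate of a point evaluated up to time $i$. Let $\gamma$ be the sum of the scaled bumps on these cells. It equals $c_\nu Q_i^{-\nu}$ on a set of measure $1/12$.

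For $a\in[0,1]$, add $a\gamma$ to the $j$-th component of $g^{(i)}$. The result lies in $\mathcal G$. By (C), the run up to time $i$ is unchanged. In particular, $v$ on $[i,i+2]$ does not depend on $a$.

Since $\rho(i)\ge3$ and $\dot\rho\ge-1$ while $\rho\ge2$, we have $\psi(\rho)=1$ on $[i,i+1]$. On this interval, $q(t)=t$ and $p_{j'}$ is constant. Hence $\chi(v-p)=1$ outside $Z_i$, which gives $\rho(i+1)\ge\rho(i)$. The remaining coordinate satisfies

$$\dot p_j=i^\alpha\varphi(t-i)S(p_j)+a\,\chi(v-p)\,\gamma(t).$$

For $a=0$, the solution stays in $[0,64]$, and $p_j(i+1)=p_j(i)e^{-i^\alpha}<2$. For $a=1$, the solution is positive at $i+\frac13$, so

$$p_j(i+\tfrac23)\ge\big(\tfrac1{12}-\tfrac1{32}\big)c_\nu Q_i^{-\nu}\ge\tfrac1{20}c_\nu Q_i^{-\nu}.$$

On the last third of the interval, $p_j$ is non-decreasing and obeys a linear equation while $p_j\le64$. By (4.2), $p_j(i+1)\ge64$. Since $p_j(i+1)$ is continuous in $a$, it takes every value in $Y$.

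The $32$ intervals $(P-1,P+1)$, $P\in Y$, are disjoint. For some $P\in Y$, the set of $t\in[i+1,i+2]$ with $|v_j(t)-P|<1$ therefore has measure at most $1/32$. Choose $a$ so that $p_j(i+1)=P$. This defines $g^{(i+1)}$ and establishes properties 1 and 2 for $i+1$.

*Conclusion.* The added bumps have disjoint, locally finite supports, so $g=\lim g^{(i)}$ belongs to $\mathcal G$. By (C), its closed loop agrees with that of $g^{(i)}$ up to time $i$, for every $i$. Hence $q(t)=t$ for all $t\ge i_0$, and the solution is unbounded. ◁

The following example shows that the reset (1.4) has to be changed if local exponential stability is dropped and $N$ is to remain locally bounded.

**Example 4.1:** Let $n=m=2$, let $J$ be the rotation by $\pi/2$, and let

$$f(x,u)=Jx+\big(|u-x|^2-|x|^4\big)x. \tag{4.3}$$

For bounded inputs, $|x|$ decreases whenever it is large, so (A1) holds. With $k(x)=x$, the nominal solutions are

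$$\xi(t)=(1+4t|\xi(0)|^4)^{-1/4}e^{Jt}\xi(0).$$

The controller of Theorem 1.1 therefore gives (1.9) and $|x(t)|=O(t^{-1/4})$, with a bounded number of steps per update along each solution.

Now let $k$ be *any* $C^1$ asymptotic stabilizer of (4.3) with $k(0)=0$. Use the controller (1.3), (1.4) of [1], with any $\tau,r>0$ and any locally bounded $N$. We show that no solution with $x_0\ne0$ satisfies $(x(t),u(t))\to0$.

First, $Dk(0)=I$. Indeed, over a time $2\pi$, the quantity $\log|\xi|$ changes by

$$\int_0^{2\pi}\big|(Dk(0)-I)e^{Jt}\xi(0)\big|^2dt+o(|\xi(0)|^2).$$

If $Dk(0)\ne I$, the integral is a fixed positive multiple of $|\xi(0)|^2$. The change is then positive for all small $\xi(0)\neq0$, which contradicts asymptotic stability.

Suppose that $x_0\ne0$ and $(x,u)\to0$. By the form of (4.3), $x$ never vanishes. Along this solution, $N$ is at most some $N_0$. Define $c>0$ by

$$1+2c=\min_{1\le N\le N_0}(1+\tau^2/N^2)^{N/2}.$$

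Each of the at most $N_0$ steps of (1.4) has the form $p_{j+1}=((1+o(1))I+hJ)p_j$ as $T_i\to\infty$. Hence

$$|z(T_i)|\ge(1+2c-o(1))\,|x(T_i)|.$$

Uniformly for $t\in[T_i,T_{i+1})$, the ratios $|z(t)|/|z(T_i)|$, $|u(t)|/|z(t)|$ and $|x(t+\tau)|/|x(T_i)|$ tend to $1$. Thus $|u(t-\tau)|\ge(1+c)|x(t)|$ for large $t$. It follows that

$$\tfrac d{dt}|x|\ge(c^2-|x|^2)|x|^3>0$$

for large $t$, which contradicts $x\to0$. ◁

## 5. Concluding Remarks

Applying the Euler scheme to the deviation from the stored trajectory makes the prediction asymptotically exact at locally bounded cost. For a $C^1$ plant and a locally Lipschitz feedback with a forward complete nominal loop, every admissible solution converges to a nominal trajectory. This requires no forward completeness of the plant, no stability of the nominal loop and no Lyapunov function. Under (P), the logarithm of the cost has the best order that a deterministic evaluation-based controller can achieve in the worst case.

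We have kept the idealizations of [1]: the model, the delay and the measurements are exact, (1.3) is realized exactly, and updates take no time. Robustness to errors in these is not addressed here. The lower bound uses compactly supported perturbations, so it says nothing about analytic plants, for which high-order schemes may be much cheaper. We also leave open the sharp constant in the exponent and the case of randomized controllers.

## Appendix

**Proof of Lemma 2.1:** We show by induction that $p(\cdot)$ exists on $[0,jh]$ and that

$$\Delta_j:=|p(jh)-p_j|\le\tfrac12\Lambda h\big((1+\Lambda h)^j-1\big). \tag{A.1}$$

This is clear for $j=0$. If it holds for some $j<N$, then $\Delta_j+\Lambda h\le\Lambda he^{\Lambda D}\le1$.

In case (ii), it follows that $p_j\in B_{R-1}$. In case (i), as long as $p(t)$ stays in $B_R$ during the next step, we have $|p(t)-p_j|\le\Delta_j+\Lambda h\le1$. Hence $p(t)$ stays in $B_{R-1}$ and exists throughout that step. In both cases the Lipschitz bound applies, and

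$$\Delta_{j+1}\le\Delta_j+\int_0^h\Lambda(\Delta_j+\Lambda s)\,ds=(1+\Lambda h)\Delta_j+\tfrac12\Lambda^2h^2.$$

This proves (A.1) for $j+1$.

Now let $W=\operatorname{ess\,sup}|\dot p|\le\Lambda$. The same calculation gives $\Delta_{j+1}\le(1+\Lambda h)\Delta_j+\frac12\Lambda Wh^2$, and hence $\Delta_j\le\frac12Wh(e^{\Lambda D}-1)$. The motion within one step is at most $Wh$. Adding the two bounds gives (2.4). ◁

**Proof of Lemma 2.2:** Write $L=L(R)$. We have $\dot w=A(t)w$, where

$$A(t)=\int_0^1D_xf\big(z(t)+s\,w(t),k(z(t))\big)\,ds.$$

The curves $y$ and $z$ lie in $B_{R-1}$ and are $L$-Lipschitz, and the same holds for their convex combinations. Therefore $|A(t)|\le L$ and $|A(t)-A(t')|\le\mu(R,L|t-t'|)$. Gronwall's inequality in backward time gives

$$E:=\max_{[0,\tau]}|w|\le e^{L\tau}|w(\tau)|.$$

Put $w_j=w(jh)$, $A_j=A(jh)$ and $\kappa=\mu(R,Lh)+L^2h$. Then

$$|w_{j+1}-w_j-hA_jw_j|\le\int_{jh}^{(j+1)h}\big(|A(t)-A_j|\,|w(t)|+L|w(t)-w_j|\big)\,dt\le h\kappa E.$$

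Let $\Delta_j=|d_j-w_j|$, so that $\Delta_0=0$. If $\Delta_j\le1$, then $z_j+d_j\in B_R$, and

$$|d_{j+1}-d_j-hA_jw_j|=h\,\big|f(z_j+d_j,k(z_j))-f(z_j+w_j,k(z_j))\big|\le hL\Delta_j.$$

In that case $\Delta_{j+1}\le(1+hL)\Delta_j+h\kappa E$. By induction,

$$\Delta_j\le jh\,\kappa E\,(1+hL)^j\le\Theta(R,N)|w(\tau)|\le1,$$

where the last inequality allows the induction to continue. The case $j=N$ is (2.6). ◁

**Proof of Claim 1:** We argue by induction on $i$. The first task is to show that every candidate that reaches the test at radius $R$ satisfies

$$|\zeta-y(t_i)|\le\theta(R)E_{i-1}\le1. \tag{A.2}$$

Let $i=0$. Lemma 2.1(i) applies, so $x$ stays in $B_R$ on $[0,\tau]$. By (2.1) and $f(0,0)=0$, we have both $|\dot x|\le\Lambda$ and $|\dot x|\le\Lambda(|x|+\|u_0\|)$ there. Gronwall's inequality gives $|\dot x|\le\Lambda e^{\Lambda\tau}\min(1,s_0)$. By (2.4) and the choice of $N$,

$$|\zeta-x(\tau)|\le\Lambda he^{2\Lambda\tau}E_{-1}\le\theta(R)E_{-1}.$$

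Let $i\ge1$. The window $[t_i-\tau,t_i)$ is contained in $I_{i-1}$. By the induction hypothesis, $z$ is a nominal solution in $B_{R_{i-1}-2}$ on this window, and $|w|\le E_{i-1}\le1$. Also

$$d_0=w(t_i-\tau),\qquad\zeta-y(t_i)=d_N-w(t_i^-).$$

Lemma 2.2, with radius $R_{i-1}$, now gives (A.2).

Next we show that the search stops. Let $s$ be the argument of $\bar R$ in (3.2), and suppose that $R\ge b(s+1)+4$. If $i=0$, then $x$ stays in $B_{R-4}$ on $[0,\tau]$, so by Lemma 2.1(ii) the iterates of (1.4) lie in $B_{R-3}$. For every $i$, (A.2) gives $|\zeta|\le s+1$. The nominal solution from $\zeta$ therefore stays in $B_{R-4}$ on $[0,H]$, and the test succeeds by Lemma 2.1(ii). Since the radii double, the search stops with $R_i\le2b(s+1)+8$. This is (3.2).

At the accepted radius, Lemma 2.1(i) gives $|z|\le R_i-2$ on $I_i$. As long as $|w|\le1$, we have $y\in B_{R_i}$ and $|\dot w|\le L_i|w|$. By (A.2),

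$$|w(t)|\le e^{L_iH}\theta(R_i)E_{i-1}\le\tfrac17.$$

Hence $|w|$ cannot reach $1$ on $I_i$. The solution $y$ is bounded there and extends to $[t_i,t_{i+1}]$, and (3.3) holds. ◁

**Proof of Claim 2:** We use downward induction on $i=l,\dots,0$. At the right endpoint,

$$|\xi_l(t_{i+1})-y(t_{i+1})|\le E_i.$$

For $i=l$, the left side is zero. For $i<l$, it is at most $3e^{L_{i+1}H}E_{i+1}$ by the induction hypothesis, and this is at most $E_i$ by (3.4).

On $I_i$, we have $y\in B_{R_i-1}$, and (2.1), (2.2) give

$$|\dot y-F(y)|\le|f(y,k(z))-f(z,k(z))|+|F(z)-F(y)|\le2L_iE_i.$$

Follow $\xi_l$ backward from $t_{i+1}$. As long as $|\xi_l-y|\le1$, we have $\xi_l\in B_{R_i}$, and so

$$\big|\tfrac d{dt}(\xi_l-y)\big|\le L_i\big(|\xi_l-y|+2E_i\big).$$

Gronwall's inequality and (3.4) yield

$$|\xi_l-y|+2E_i\le3e^{L_iH}E_i\le\tfrac37.$$

The distance therefore never reaches $1$. Hence $\xi_l$ extends back to $t_i$ and satisfies (3.5) on $[t_i,t_{i+1}]$. ◁
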